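# The Cost of Refining for the Control Error in Discretized PDE-constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the adaptive algorithm driven by Becker's representation of the control error, with exact weights. The setting is linear-quadratic control of the Poisson equation on the unit square, with $L^2$ data, bilinear elements and undiscretized control. Here uniform refinement reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1})$ cells. For every bulk parameter in $(0,1)$ we construct a problem for which the adaptive algorithm needs $\varepsilon^{-7/6}$ cells, $\varepsilon^{-2/3}$ cycles and work $\varepsilon^{-11/6}$. Work $\varepsilon^{-4/3}$ is unavoidable for every marking rule that leaves cells with zero indicator unmarked. These lower bounds hold up to logarithms along a sequence of tolerances. For sufficiently mildly graded meshes, we prove upper bounds for bulk marking with exponents arbitrarily close to $7/6$, $2/3$ and $11/6$.

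**Keywords:** Finite elements, Optimal control, Adaptive methods, Lower bounds

## 1. INTRODUCTION

Let $\Omega=(0,1)^2$ and $V=H^1_0(\Omega)$, and let $Q$ and $Z$ be Hilbert spaces. The control $q\in Q$ determines the state $u\in V$ through

$$a(u,v):=(\nabla u,\nabla v)=(f+Bq,v)\qquad\forall v\in V.\tag{1.1}$$

Subject to (1.1), we minimize

$$J(q,u)=\tfrac12\|Ou\|_Z^2-(g,u)+\tfrac\alpha2\|q\|_Q^2.\tag{1.2}$$

Here $\alpha>0$, $f,g\in L^2(\Omega)$, and $B:Q\to L^2(\Omega)$ and $O:L^2(\Omega)\to Z$ are bounded linear operators. Tracking an observation $d\in Z$ corresponds to $g=O^*d$.

The discrete problem replaces $V$ by a space $V_h$ of bilinear finite elements and keeps $Q$, as in [13] and [1, Corollary 3.1]. On uniform meshes, the usual $L^2$ error estimate gives $\|q-q_h\|_Q\le Ch^2$.

Becker [1] bounds the squared control error by the state and adjoint residuals, tested with two weights. The weights are the responses of the adjoint and of the state to the current control error. Two weights therefore suffice, whatever the dimension of $Q$. He proposes to refine where the largest indicators make up 90% of the total. He observes a decay close to $N^{-1}$ in an experiment with $N$ unknowns, and leaves the speed of convergence open.

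In this article we determine the worst-case cost of this strategy for (1.1), (1.2). We grant the algorithm the exact weights, which we localize cell by cell. The implementation in [1] approximates them on a second mesh and localizes by nodes, and we do not analyze that variant. We also grant a perfect stopping criterion. If $\mathcal T_k$ are the meshes and $q_k$ the discrete controls, we set

$$k(\varepsilon)=\min\{k:\|q-q_k\|_Q\le\varepsilon\},\qquad N(\varepsilon)=\#\mathcal T_{k(\varepsilon)},\qquad W(\varepsilon)=\sum_{k\le k(\varepsilon)}\#\mathcal T_k .$$

All three are infinite if the tolerance is never met. The results are as follows.

| Strategy | cycles $k$ | cells $N$ | work $W$ |
|---|---|---|---|
| uniform refinement | $\log(1/\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| bulk marking, worst case | $\varepsilon^{-2/3}$ | $\varepsilon^{-7/6}$ | $\varepsilon^{-11/6}$ |
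| any rule marking no zero indicator, worst case | $\ge\varepsilon^{-2/3}$ | | $\ge\varepsilon^{-4/3}$ |

The lower bounds (Theorems 3.1 and 4.1) hold for fixed problems, up to logarithms, along a sequence of tolerances. They allow every mesh grading of Section 2, including the usual rule of one hanging node per edge. The matching upper bounds for bulk marking (Theorem 5.1) lose an arbitrarily small power of $\varepsilon$ and require a correspondingly mild grading. In this sense the guaranteed rate is $N^{-6/7}$ instead of $N^{-1}$. Without a stopping criterion there is no guaranteed rate at all, even for $Q=\mathbb R^2$ (Theorem 4.2).

This contrasts with the known theory of bulk marking [9]. For the Poisson problem, optimal rates go back to [4,17] and are now known for every bulk parameter [8]. For small bulk parameters they are known for linear goal functionals [14,10], and for control problems with energy or $L^2$ estimators [11,12]. The closest result is [2]. It obtains optimal rates for a product estimator of the control error when there are finitely many controls and observations, by solving one equation for each of them. Non-optimality of bulk marking is shown in [7] for an abstract estimator and bulk parameters above a threshold. We know of no earlier rate, upper or lower, for the algorithm of [1].

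Our examples combine two familiar devices: data invisible on coarse meshes, as in the study of oscillation [15], and a chain that reveals one coordinate at a time, as in lower bounds for first-order optimization [16]. The weighted estimate of Section 5 follows the duality technique for mildly graded meshes, see [6].

### 1.1. Notation.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $Q$ or $Z$. A set as subscript indicates the $L^2$ product or norm on that set. A *square* is a closed dyadic subsquare $K$ of $\overline\Omega$. It has level $\ell(K)$, side $h_K=2^{-\ell(K)}$, area $|K|$ and parent $\hat K$. Distances to and between sets refer to the maximum norm. The continuous and discrete solution operators of the Dirichlet problem are $S$ and $S_h$, and $R_h$ is the Ritz projection.

## 2. STRUCTURE OF THE ALGORITHM AND OF THE EXAMPLES

A mesh is a finite partition of $\overline\Omega$ into at least four squares, called cells. A square is *split* if it strictly contains a cell. We fix an integer grading parameter $m\ge1$. A mesh is *admissible* if

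$$K\text{ split},\quad h_{K'}=2h_K,\quad \operatorname{dist}(K,K')\le(m-1)h_K\quad\Longrightarrow\quad K'\text{ split}.\tag{2.1}$$

For $m=1$ this says that touching cells differ by at most one level. Larger $m$ means milder grading.

A refinement step splits the marked cells and the further squares required by (2.1). We call $\{x:\operatorname{dist}(x,K)\le mh_K\}$ the *halo* of $K$. In (2.1), every point of $K$ is within $mh_K$ of $K'$. Summing along a chain of such implications gives:

$$\text{If a square gets split without being marked, its halo contains a smaller marked cell.}\tag{2.2}$$

The space $V_h\subset V$ consists of the continuous piecewise bilinear functions, and $I_h$ interpolates at the non-hanging vertices. The discrete optimality system reads

$$u_h=S_hF_h,\qquad z_h=S_hF_h^*,\qquad \alpha q_h+B^*z_h=0,$$

with $F_h=f+Bq_h$ and $F_h^*=O^*Ou_h-g$. The weights of [1, (3.4)] are

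$$\delta u=SBe,\qquad \delta z=SO^*O\,\delta u,\qquad\text{where } e=q_h-q.$$

They belong to $H^2(\Omega)$. As usual [3], the residual $\rho(F;v)=(F,v)-a(S_hF,v)$ is the sum of the terms

$$\rho_K(F;v)=(F,v)_K-\tfrac12([\partial_nS_hF],v)_{\partial K\setminus\partial\Omega},$$

where $[\partial_n\,\cdot]$ is the sum of the two outer normal derivatives. The indicators are

$$\eta_K=\big|\rho_K(F_h;\delta z-I_h\delta z)+\rho_K(F_h^*;\delta u-I_h\delta u)\big|,\qquad \eta(\mathcal S)=\sum_{K\in\mathcal S}\eta_K .$$

We recall the linear-quadratic case of [1, Theorem 3.1].

**Proposition 2.1.** *On every admissible mesh $\mathcal T$ we have $\alpha\|e\|^2\le\eta(\mathcal T)$.*

**Proof.** The definitions give

$$\rho(F_h;\delta z)=(O(u+\delta u-u_h),O\delta u),\qquad \rho(F_h^*;\delta u)=(Ou_h,O\delta u)-(g,\delta u)+\alpha(q_h,e).$$

Optimality of $q$ gives $(Ou,O\delta u)-(g,\delta u)+\alpha(q,e)=0$. The two residuals therefore add up to $\|O\delta u\|^2+\alpha\|e\|^2$. Both vanish on $V_h$, so the interpolants may be subtracted. $\square$

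The algorithm starts from an admissible mesh $\mathcal T_0$. In step $k$ it computes $q_k$ and the indicators, marks a set $\mathcal M_k\subset\mathcal T_k$, and refines. It ends if $q_k=q$.

A marking rule is *proper* if it never marks a cell with $\eta_K=0$. *Bulk marking* with parameter $\theta\in(0,1)$ sorts the indicators decreasingly, with arbitrary tie-breaking. It takes the shortest initial segment with $\eta(\mathcal M_k)\ge\theta\eta(\mathcal T_k)$. This rule is proper.

Next we construct problems whose indicators can be prescribed. Let $Y$ be the space of continuous functions on $[0,1]^2$ that are bilinear on its four quarters. Let $\psi\in Y$ be the central hat function, normalized by $a(\psi,\psi)=1$. Call a function symmetric if it is invariant under the symmetries of the square.

The symmetric functions in $C_c^\infty(\Omega)$ are dense among those in $V$. They can therefore match $\psi$ on finitely many continuous linear functionals. We choose symmetric $\zeta$ and then $\phi$ in $C_c^\infty(\Omega)$ with

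$$a(\zeta-\psi,v)=0\quad\forall v\in Y,\qquad a(\phi-\psi,v)=0\quad\forall v\in Y+\mathbb R\zeta .\tag{2.3}$$

In particular, $a(\zeta,\phi)=1$ and $a(\zeta-\psi,\phi)=0$. We write $\psi_P,\zeta_P,\phi_P$ for the copies on a square $P$, obtained by translation and dilation and extended by zero. This leaves $a$ invariant.

Now take a countable family of squares $P$ with disjoint interiors, called *atoms*, and vectors $G_P\in Q$. We suppose that

$$\Gamma^2:=\sup_{\|p\|\le1}\sum_P|P|^{-3}(G_P,p)^2<\infty,\tag{H1}$$

$$\text{the halo of an atom contains no smaller atom.}\tag{H2}$$

By the Cauchy–Schwarz inequality, $\sum_P|(G_P,p)|\le\Gamma\|p\|$. The associated problem has $f=0$, $O=0$, $\alpha=1$ and

$$g=-\sum_P|P|\,\Delta\zeta_P,\qquad Bp=-\sum_P|P|^{-1}(G_P,p)\,\Delta\phi_P .\tag{2.4}$$

Then $g\in L^\infty(\Omega)$ and $\|B\|=\Gamma\|\Delta\phi\|$. An atom is *dormant* if it is contained in a cell. It is *resolved* if its four children are cells.

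**Proposition 2.2.** *Suppose that (H1) holds and that every atom is dormant or resolved. Then*

$$q-q_h=E:=\sum_{P\ \mathrm{dormant}}G_P,\qquad \eta_K=\Big|\sum_{P\subset K}(G_P,E)\Big|.\tag{2.5}$$

**Proof.** Bilinear functions are harmonic, so $R_h\zeta_P=0$ for dormant $P$. For resolved $P$, (2.3) gives $R_h\zeta_P=\psi_P$. Since $q=B^*Sg$ and $q_h=B^*S_hg$,

$$(q-q_h,p)=\sum_P(G_P,p)\,a(\zeta_P-R_h\zeta_P,\phi_P)=(E,p).$$

We have $\delta z=0$, so $\eta_K=|\rho_K(g;w-I_hw)|$ with $w=\sum_P|P|^{-1}(G_P,E)\phi_P$. The interpolant $I_hw$ is a combination of the $\psi_P$ of the resolved atoms.

If $K$ is not a child of a resolved atom, then $I_hw=0$ on $K$ and $w=0$ on $\partial K$. Hence $\eta_K=|(g,w)_K|$, which is (2.5). On the four children of a resolved atom, the terms $\rho_K$ are equal by symmetry. Their sum is a multiple of $a(\zeta-\psi,\phi-c\psi)=0$, for a constant $c$. They therefore vanish, in agreement with (2.5). $\square$

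We call a square $X$ *isolated* if every atom contained in its halo is contained in $X$.

**Proposition 2.3.** *Suppose (H1) and (H2) hold and the marking rule is proper. If every atom is dormant or resolved in $\mathcal T_0$, the same is true in every $\mathcal T_k$. Moreover:*

*(i) An atom becomes resolved only by being marked.*

*(ii) A square contained in an isolated square $X$ gets split only if it is marked, or if a smaller cell in $X$ is marked in the same step.*

**Proof.** We argue by induction. By (2.5), every marked cell contains a dormant atom. In particular, children of resolved atoms are not marked. If a square contained in an atom $P$ got split without being marked, (2.2) would place a smaller atom in the halo of $P$. This contradicts (H2). In (ii), the smaller marked cell given by (2.2) contains an atom of $X$, and hence lies in $X$. $\square$

For the examples we fix squares $D_1,D_2,\dots$ with pairwise disjoint halos, each contained in a cell of $\mathcal T_0$. *Stage $j$* is a finite family of atoms in $D_j$, and $\Gamma_j$ and $E_j$ denote $\Gamma$ and $E$ for this family.

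We also fix $r=r(m)$ such that every square $U$ contains two squares $U'$ and $U''$ of side $2^{-r}h_U$ whose parents have disjoint halos contained in $U$.

## 3. THE CASE OF ARBITRARY MARKING

By (2.5), an atom contributes nothing to the indicators while its vector is orthogonal to the current error. Removing one component of the error can thus reveal another of the same size.

**Theorem 3.1.** *Let $m\ge1$ and $\mathcal T_0$ be given. There are a problem (1.1), (1.2) and tolerances $\varepsilon_j\to0$ such that, for every proper marking rule,*

$$k(\varepsilon_j)\ge\varepsilon_j^{-2/3}|\log\varepsilon_j|^{-1},\qquad W(\varepsilon_j)\ge\varepsilon_j^{-4/3}|\log\varepsilon_j|^{-2}.$$

**Proof.** Let $Q=\bigoplus_jQ_j$ be an orthogonal sum. For an integer $L=L_j$, divide $D_j$ into $T=4^L$ equal atoms $P_1,\dots,P_T$. Let $v_1,\dots,v_T$ be an orthonormal basis of $Q_j$, put $v_{T+1}=0$, and set

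$$G_{P_t}=\lambda(v_t-v_{t+1}),\qquad \lambda=T^{-3/2}/L.$$

Then (H2) holds and $\Gamma_j^2\le4|D_j|^{-3}L^{-2}$. So (H1) holds if the $L_j$ are large enough.

Suppose that the resolved atoms of stage $j$ are exactly $P_1,\dots,P_{t-1}$, with $t\le T$. Then $E_j=\lambda v_t$, and $(G_{P_s},E)=0$ for $s>t$. By Proposition 2.3, $P_t$ is the only atom of the stage that can be resolved next. Thus the atoms are resolved one at a time, and the error is at least $\lambda$ until all of them are.

The mesh in which $P_t$ is marked has at least $t$ cells. With $\varepsilon_j=\lambda/2$ we obtain $k(\varepsilon_j)\ge T=(2L\varepsilon_j)^{-2/3}$ and $W(\varepsilon_j)\ge T^2/2$. Since $L\le|\log\varepsilon_j|$, the assertion follows for large $L_j$. $\square$

## 4. THE CASE OF BULK MARKING

Bulk marking can be made to refine useless cells in each of these many cycles. We say that a nonempty set $\mathcal S$ of cells *dominates* if $\eta(\mathcal S)\ge\theta\eta(\mathcal T)$ and each of its indicators exceeds all indicators outside $\mathcal S$. In that case only cells of $\mathcal S$ are marked.

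**Theorem 4.1.** *Let $m\ge1$, $\mathcal T_0$ and $\theta\in(0,1)$ be given. There are a problem (1.1), (1.2) and tolerances $\varepsilon_j\to0$ such that bulk marking with parameter $\theta$ satisfies*

$$k(\varepsilon_j)\ge\frac{\varepsilon_j^{-2/3}}{|\log\varepsilon_j|},\qquad N(\varepsilon_j)\ge\frac{\varepsilon_j^{-7/6}}{|\log\varepsilon_j|^3},\qquad W(\varepsilon_j)\ge\frac{\varepsilon_j^{-11/6}}{|\log\varepsilon_j|^3}.$$

**Proof.** *Step 1: construction of a stage.* Again the stages take their vectors from mutually orthogonal spaces $Q_j$. Write $D=D_j$, let $L=L_j$ be large, and put

$$\lambda=4^{-6L},\qquad n=\lfloor4^{4L}/(4L)\rfloor,\qquad T=3Ln .$$

Divide $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_n$ of length $3L$. Define $A,\Lambda>0$ by

$$(1-\theta)(A^2+2\lambda^{5/2})=\theta(\lambda^2+\lambda^3),\qquad(1-\theta)\Lambda^2=3\lambda^2.\tag{4.1}$$

For large $L$, both are comparable to $\lambda$, and $A^2\ge4\lambda^3$.

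Divide $D''$ into $4^{4L}$ equal squares $U$, called blocks. Let $v_*$, $v_1,\dots,v_T$ and $(v_U)_U$ form an orthonormal basis of $Q_j$, and put $v_{T+1}=0$. There are four kinds of atoms.

- *Ballast.* The square $D'$ is divided into $4^{6L+1}$ equal atoms, each with vector $\lambda^2v_*/4$. These vectors add up to $\lambda v_*$.
- *Openers.* In each block $U$, the square $U'$ is an atom with vector $\Lambda v_U$.
- *Switches.* In $T+1$ blocks, one sibling of the opener is an atom. These atoms $P_0,\dots,P_T$ have the vectors
$$G_{P_0}=2\lambda^2v_*-Av_1,\qquad G_{P_t}=A(v_t-v_{t+1})\quad(1\le t\le T).$$
- *Decoys.* For each $s\le n$ take two further blocks, and divide their squares $U''$ into $4^{3L}$ equal atoms each. These have the vector $A^{-1}\lambda^3\sum_{t\in I_s}v_t$ in the first square and its negative in the second.

There are enough blocks, since $T+1+2n\le4Ln$ for $L\ge3$. By the choice of $r$, (H2) holds, and $D$, $D'$ and the decoy squares are isolated.

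Up to constants depending on $D$, $r$ and $\theta$, the contributions to $\Gamma_j^2$ are bounded as follows:

- the ballast contributes $4^{6L}4^{18L}\lambda^4=1$;
- the openers and switches contribute $4^{12L}\lambda^2=1$;
- the decoys contribute $L\,4^{3L}4^{21L}\lambda^4=L$, because the $I_s$ are disjoint.

We now divide all vectors of the stage by $L$, so that $\Gamma_j^2\le C_j/L$. By choosing the $L_j$ successively, we can ensure (H1). We can also make each $\pi_j=\sum_{i>j}\Gamma_i^2$ smaller than any positive number determined by stage $j$.

*Step 2: the stages run one after another.* We have $\eta_K=|\sum_j\eta_K^j|$ with $\eta_K^j=\sum_{P\subset K\cap D_j}(G_P,E_j)$. These terms satisfy

$$\sum_K\eta_K^j=\|E_j\|^2,\qquad\sum_K|\eta_K^j|\le\Gamma_j^2.$$

Once $E_j=0$, no atom of stage $j$ is marked again, and $E_j$ remains zero. Call the first stage with $E_j\ne0$ *active*.

For fixed $j$, the numbers $\eta_K^j$ can take only finitely many values. Hence, if $\pi_j$ is small enough, the cells with $\eta_K^j\ne0$ dominate while stage $j$ is active. Each of them contains an atom of stage $j$, and there are finitely many such squares. So the stage is active for finitely many steps. By Proposition 2.3(ii), no square contained in a later $D_i$ is split during that time.

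We now follow stage $j$ from the step in which it becomes active. At that moment $D$ is contained in a cell. Multiplying all vectors of all stages by $L=L_j$ does not change the meshes, so we may use the vectors as listed in Step 1. We take $\pi_j$ so small that the later stages then contribute at most $\lambda^3$ to the indicators in total. Put $\lambda'=\lambda+2\lambda^2$.

*Step 3: the openers.* As long as only openers have been resolved,

$$E_j=\lambda'v_*+\Lambda\sum_{U'\text{ dormant}}v_U .$$

A cell containing a dormant opener has indicator at least $\Lambda^2-\lambda^3>2\lambda^2/(1-\theta)$. All other indicators add up to at most $\lambda'^2+\lambda^3\le2\lambda^2$. The former cells therefore dominate until all openers are resolved.

At that point every block is split and every switch is a cell. By Proposition 2.3(ii), $D'$ and each decoy square are still contained in single cells. From now on, a cell containing ballast contains no other atoms. The same holds for a cell containing atoms of a given decoy square.

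*Step 4: the ballast.* Now $E_j=\lambda'v_*$. A ballast cell has *generation* $i$ if it contains the fraction $4^{-i}$ of the ballast. Its indicator is then $4^{-i}\lambda\lambda'$, and that of $P_0$ is $2\cdot4^{-6L}\lambda\lambda'$. By Step 2, no other cells are marked.

Initially there is one ballast cell. A cell of generation $i+1$ is marked only if all cells of generation $i$ are. Together with Proposition 2.3(ii), this shows by induction that the generations present differ by at most one. Until $P_0$ is marked, only generations below $6L$ are marked. Hence $P_0$ is marked after finitely many steps.

In that step some cell has generation $6L$. Otherwise the ballast cells would dominate, since $\lambda\lambda'\ge\theta(\lambda'^2+\lambda^3)$ for large $L$. All cells of generation $6L-1$ are marked together with $P_0$. Afterwards every ballast cell has generation $6L$ or $6L+1$, all ballast atoms are dormant, and $E_j=\lambda v_*+Av_1$.

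*Step 5: the switches.* We claim that the next $T$ steps proceed as follows. In the step numbered $t\in I_s$ we have

$$E_j=\lambda v_*+Av_t,\tag{4.2}$$

and the marked set is the set $\mathcal S_t$ consisting of $P_t$ and all cells that contain decoys of group $s$.

Assume this for the earlier steps. They resolve $P_1,\dots,P_{t-1}$. Each decoy square has been refined at most $3L$ times, and those of group $s$ at most $3L-1$ times. By Proposition 2.3(ii), all decoys are dormant, so (4.2) holds. For the same reason, each decoy cell in $\mathcal S_t$ contains at least four atoms. By (2.5), the indicators are as follows:

- $P_t$ has indicator $A^2$;
- the decoy cells in $\mathcal S_t$ have indicators at least $4\lambda^3$, with sum $2\cdot4^{3L}\lambda^3=2\lambda^{5/2}$;
- the ballast cells have indicators at most $\lambda^3$, with sum $\lambda^2$;
- the remaining indicators have a sum $\pi\le\lambda^3$.

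Thus $\mathcal S_t$ is an initial segment of the sorted list, and (4.1) gives

$$\eta(\mathcal S_t)-\theta\eta(\mathcal T)=\theta(\lambda^3-\pi)\in[0,\lambda^3].$$

So $\mathcal S_t$ satisfies the bulk criterion, and no shorter segment does. This proves the claim.

*Step 6: counting.* Return to the original scale and put $\varepsilon_j=\lambda/(2L)$. From the start of the algorithm to the end of Step 5, the component of the error along $v_*$ is at least $2\varepsilon_j$. So the tolerance is not met during this time.

After the steps in $I_s$, each decoy square of group $s$ contains at least $4^{3L-r}$ cells. After $\lfloor n/2\rfloor$ groups the mesh therefore has at least $c\,4^{7L}/L$ cells, with $c=c(r)>0$, and at least $T/2$ steps remain. Since $T\ge c\,4^{4L}$ and $4^{6L}=(2L\varepsilon_j)^{-1}$, we get

$$k(\varepsilon_j)\ge c\,\varepsilon_j^{-2/3}L^{-2/3},\qquad N(\varepsilon_j)\ge c\,\varepsilon_j^{-7/6}L^{-13/6},\qquad W(\varepsilon_j)\ge c\,\varepsilon_j^{-11/6}L^{-17/6}.$$

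As $L\le|\log\varepsilon_j|$, the assertion follows for large $L_j$. $\square$

**Remark 4.1.** If $\mathcal T_0$ is uniform and fine enough, Theorems 3.1 and 4.1 also hold for tracking a single measurement,

$$J=\tfrac12((g,u)-1)^2+\tfrac12\|q\|^2.$$

Add an atom that is resolved in $\mathcal T_0$, with vector $-\sum_PG_P$, and place the $D_j$ so that their halos avoid its halo. Then $B^*Sg=0$ and $B^*S_hg=-E$, where $E$ is the sum in (2.5). With $c_h=(1+\|E\|^2)^{-1}$ we find $q=0$, $q_h=-c_hE$, $\delta z=0$ and $F_h^*=-c_hg$. All indicators are multiplied by $c_h^2$ and the error by $c_h$. Since $c_h\ge1/2$ when $\sum_j\Gamma_j^2\le1$, the proofs apply with the tolerances halved.

The next result explains why we measure the cost up to the first time the tolerance is met.

**Theorem 4.2.** *Let $m\ge1$, $\mathcal T_0$, $\theta\in(0,1)$ and a sequence $\nu(N)\to0$ be given. There is a problem (1.1), (1.2) with $Q=\mathbb R^2$ for which bulk marking gives $\|q-q_k\|\ge\nu(\#\mathcal T_k)$ for infinitely many $k$.*

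**Proof.** Let $v_1,v_2$ be the standard basis. In stage $j$, divide $D_j'$ into $n$ equal atoms with vector $\Lambda v_1$. Take also two children $P,\bar P$ of $D_j''$ as atoms, with

$$G_P=\lambda v_1+Av_2,\qquad G_{\bar P}=-Av_2,\qquad\lambda=(1-\theta)\Lambda/2.$$

Choose first $A>0$ small, then $n$ with $\nu(N)\le A$ for all $N\ge n$, and then $\Lambda>0$ small. In this way $\Gamma_j$ can be made arbitrarily small, and (H2) holds.

Suppose that all atoms of earlier stages are resolved, and ignore the later stages for the moment. While $i\ge1$ atoms of $D_j'$ are dormant, we have $E_j=(i\Lambda+\lambda)v_1$, and the cells containing them dominate. Next $E_j=\lambda v_1$, and the cell containing $P$ dominates until $P$ is resolved. Then $E_j=-Av_2$, and the cell containing $\bar P$ dominates until the whole stage is resolved.

All the inequalities defining dominance are strict here, and they involve finitely many values. The later stages change the indicators by at most $2\Gamma_j\pi+\pi^2$ in total, where $\pi=\sum_{i>j}\Gamma_i$. For small $\pi$ the description therefore persists, and the later atoms remain dormant.

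Just after $P$ is resolved, we have $(E,v_2)=-A$ and $\#\mathcal T_k\ge n$. This happens once in every stage. $\square$

## 5. SHARPNESS OF THE EXPONENTS

We now consider an arbitrary problem (1.1), (1.2). We fix $\beta\in(\frac12,1)$. For a square $K$ with centre $x_K$, and for a cell $K$ respectively, we put

$$\kappa_K(x)=(1+|x-x_K|/h_K)^{-\beta},\qquad r_K(F)=\|F\|_K+h_K^{-1/2}\|[\partial_nS_hF]\|_{\partial K\setminus\partial\Omega}.$$

We first bound the local residual independently of the rest of the mesh.

**Proposition 5.1.** *There is $m_0(\beta)$ such that, for $m\ge m_0(\beta)$, every cell $K_0$ of an admissible mesh satisfies*

$$r_{K_0}(F)\le C(\beta,m)\,\|\kappa_{K_0}F\|\qquad\forall F\in L^2(\Omega).$$

**Proof.** Let $m\ge3$. Until the last line, the constants depend only on $\beta$. Any two cells satisfy

$$h_{K_2}\le2\max\{h_{K_1},\operatorname{dist}(K_1,K_2)/m\}.\tag{5.1}$$

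Indeed, if $h_{K_2}\ge4h_{K_1}$, the ancestor of $K_1$ of side $h_{K_2}/2$ is split. By (2.1), its distance from $K_2$ is at least $mh_{K_2}/2$.

By (5.1), the parent of a cell $K$ consists of cells of side $h_K$ or $h_K/2$. Hence the parents have bounded overlap. On $K$, the operator $I_h$ uses only values in $\hat K$, is stable in the maximum norm, and reproduces bilinear functions. Define

$$\tilde h(x)=\min_{K\in\mathcal T}\Big(h_K+\frac{\operatorname{dist}(x,K)}m\Big),\qquad\omega(x)=\Big(1+\frac{|x-x_{K_0}|}{mh_{K_0}}\Big)^\beta,\qquad\sigma=\tilde h\omega .$$

Then $|\nabla\tilde h|\le1/m$, and (5.1) gives $h_K/2\le\tilde h\le h_K$ on each cell $K$. From $m\tilde h(x)\le mh_{K_0}+|x-x_{K_0}|$ we obtain

$$|\nabla\omega|\le\omega/(m\tilde h),\qquad|\nabla\sigma|\le2\omega/m.$$

In particular, $\omega$ and $\sigma$ vary by bounded factors on each parent.

Let $v\in V$, $\chi=R_hv$ and $\sigma_K=\sigma(x_K)$. Inverse estimates give

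$$\|\nabla I_h(\sigma^2\chi)-\sigma_K^2\nabla\chi\|_K\le C\|(\sigma^2-\sigma_K^2)\chi\|_{L^\infty(\hat K)}\le\frac Cm\,\sigma_K\|\omega\chi\|_{\hat K}.$$

Since $a(\chi-v,I_h(\sigma^2\chi))=0$, it follows that

$$\sum_K\sigma_K^2(\nabla(\chi-v),\nabla\chi)_K\le\frac Cm\|\sigma\nabla(\chi-v)\|\,\|\omega\chi\|.$$

Writing $\chi=(\chi-v)+v$ in the second factor on the left, we get

$$\|\sigma\nabla(v-\chi)\|\le C\|\sigma\nabla v\|+\frac Cm\|\omega\chi\|.\tag{5.2}$$

Next we use the theorem of Coifman and Fefferman [5] in its periodic form. It states that Calderón–Zygmund operators are bounded on $L^2$ with an $A_2$ weight, with norm controlled by the $A_2$ constant. Extend functions oddly, and $\omega^{-2}$ evenly, to the torus $(\mathbb R/2\mathbb Z)^2$. The extended weight is the maximum of four translates of $(1+|x|/(mh_{K_0}))^{-2\beta}$. As $2\beta<2$, it belongs to $A_1\subset A_2$, with a constant depending only on $\beta$.

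We apply this to $\nabla^2\Delta^{-1}$. For $y=S(\omega^2(v-\chi))$ it gives $\|\omega^{-1}\nabla^2y\|\le C\|\omega(v-\chi)\|$. Therefore

$$\|\omega(v-\chi)\|^2=a(v-\chi,y-I_hy)\le C\|\sigma\nabla(v-\chi)\|\,\|\omega(v-\chi)\|.$$

We insert (5.2) and absorb the term with the factor $1/m$. For $m\ge m_0(\beta)$ this yields

$$\|\omega R_hv\|\le C(\|\sigma\nabla v\|+\|\omega v\|).\tag{5.3}$$

Finally, let $\gamma$ be the segment shared by $K_0$ and a neighbouring cell. The jump $\mathcal J=[\partial_nS_hF]$ is affine on $\gamma$. The standard edge bubble construction gives $v\in V$, supported in the two cells, with

$$\|\mathcal J\|_\gamma^2\le C\,a(S_hF,v),\qquad\|v\|+h_{K_0}\|\nabla v\|\le Ch_{K_0}^{1/2}\|\mathcal J\|_\gamma .$$

Since $a(S_hF,v)=(F,R_hv)$, (5.3) gives $h_{K_0}^{-1/2}\|\mathcal J\|_\gamma\le C\|\omega^{-1}F\|$. The term $\|F\|_{K_0}$ obeys the same bound, and $\omega^{-1}\le m^\beta\kappa_{K_0}$. $\square$

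From now on $m\ge m_0(\beta)$, and constants may depend on $\beta$, $m$, $\theta$, $\mathcal T_0$ and the data. Comparison with the zero control shows that $\|e\|$ and $\|\nabla u_h\|$ are bounded independently of the mesh. For $e\ne0$ we normalize the indicators by $\xi_K=\eta_K/\|e\|$. Proposition 2.1 becomes $\xi(\mathcal T)\ge\alpha\|e\|$.

**Proposition 5.2.** *There are numbers $b_K$, independent of the mesh, with $\sum_{\ell(K)=\ell}b_K^2\le C4^{-2\beta\ell}$ and the following property. Every set $\mathcal S$ of cells of level $\ell$ in an admissible mesh satisfies*

$$\xi(\mathcal S)\le\Big(\sum_{K\in\mathcal S}b_K^2\Big)^{1/2}+C4^{-\beta\ell}\|e\|.\tag{5.4}$$

*If $\dim Q<\infty$, then also $\xi_K\le c_K$, with mesh-independent numbers satisfying $\sum_{\ell(K)=\ell}c_K\le C4^{-\beta\ell}$.*

**Proof.** For $p\in Q$ and any square $K$ of positive level, put

$$s_K(p)=\|\nabla^2SBp\|_{\hat K}+\|\nabla^2SO^*OSBp\|_{\hat K},$$

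$$\bar r_K=\|\kappa_K(f+Bq)\|+\|\kappa_Kg\|+\sup_{v\in V,\ \|\nabla v\|\le1}\|\kappa_KO^*Ov\|.$$

The interpolation and trace estimates, together with Proposition 5.1, give

$$\xi_K\le Ch_K^2\big(\bar r_K+\|\kappa_KBe\|\big)\,s_K(e/\|e\|).\tag{5.5}$$

Summing over all squares of level $\ell$, we have

$$\sum_Ks_K(p)^2\le C\|p\|^2,\qquad\sum_K\kappa_K(x)^2\le C4^{(1-\beta)\ell}.\tag{5.6}$$

To treat the supremum in $\bar r_K$, expand $v$ in the $L^2$-normalized Dirichlet eigenfunctions $\varphi_i$. Their eigenvalues are at least $ci$, so

$$\sup_{\|\nabla v\|\le1}\|\kappa_KO^*Ov\|^2\le C\sum_{i\le4^\ell}i^{-1}\|\kappa_KO^*O\varphi_i\|^2+C4^{-\ell}.$$

Hence $\sum_K\bar r_K^2\le C(1+\ell)4^{(1-\beta)\ell}\le C4^{2(1-\beta)\ell}$. Now (5.4) follows from (5.5), (5.6) and the Cauchy–Schwarz inequality, with $b_K=Ch_K^2\bar r_K$.

If $Q$ has a finite orthonormal basis $(p_i)$, take $c_K=Ch_K^2\big(\bar r_K+\sum_i\|\kappa_KBp_i\|\big)\sum_is_K(p_i)$. $\square$

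We draw two consequences. Given $n$, call a cell *fine* if its level is at least $n$, and *coarse* otherwise. There are fewer than $4^n$ coarse squares. Summing (5.4) over the levels gives, on every mesh,

$$\xi(\text{fine cells})\le C_04^{-\beta n}.\tag{5.7}$$

Let $e_k=q_k-q$, and let $y_k$ be the sum of the $\xi_K$ over the fine cells marked in step $k$. Each square is marked at most once. So (5.4) and Minkowski's inequality give, for every finite set $\mathcal K$ of steps,

$$\Big(\sum_{k\in\mathcal K}y_k^2\Big)^{1/2}\le C_04^{-\beta n}\Big(1+\Big(\sum_{k\in\mathcal K}\|e_k\|^2\Big)^{1/2}\Big).\tag{5.8}$$

**Theorem 5.1.** *For every $\delta>0$ there is $m_1(\delta)$ with the following property. Let $m\ge m_1(\delta)$ and $\theta\in(0,1)$. For every problem (1.1), (1.2), bulk marking gives $\sum_k\|q-q_k\|^2<\infty$ and, for $0<\varepsilon\le1$,*

$$k(\varepsilon)\le C\varepsilon^{-2/3-\delta},\qquad N(\varepsilon)\le C\varepsilon^{-7/6-\delta},\qquad W(\varepsilon)\le C\varepsilon^{-11/6-\delta}.$$

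*If $\dim Q<\infty$, then $N(\varepsilon)\le C\varepsilon^{-1-\delta}$. The constants are independent of $\varepsilon$.*

**Proof.** We first count the cycles. Fewer than $4^n$ steps mark a coarse cell. In every other step, $\theta\alpha\|e_k\|\le y_k$. For $n$ beyond a fixed $n_0$, we can absorb the last term of (5.8). The sum of $\|e_k\|^2$ over these other steps is then at most $C4^{-2\beta n}$.

Taking $n=n_0$ shows that $\sum_k\|e_k\|^2\le C$. For general $n\ge n_0$ we get $k(\varepsilon)\le4^n+C4^{-2\beta n}\varepsilon^{-2}$. Optimizing in $n$ gives

$$k(\varepsilon)\le C\varepsilon^{-2/(2\beta+1)}.\tag{5.9}$$

Next let $k<k(\varepsilon)$, and let $\tau$ be the smallest value of $\xi_K$ on $\mathcal M_k$. By minimality, the last marked cell and the unmarked cells together carry more than $(1-\theta)\xi(\mathcal T_k)\ge(1-\theta)\alpha\varepsilon$. Each of them has $\xi_K\le\tau$. By (5.7),

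$$(1-\theta)\alpha\varepsilon\le4^n\tau+C_04^{-\beta n}\qquad\text{for all }n.$$

It follows that $\tau\ge c\,\varepsilon^{1+1/\beta}$.

Let $M_n$ be the number of cells of level at least $n$ marked before step $k(\varepsilon)$. By (5.8) and the Cauchy–Schwarz inequality,

$$c\,\varepsilon^{1+1/\beta}M_n\le\sum_{k<k(\varepsilon)}y_k\le C\,k(\varepsilon)^{1/2}4^{-\beta n}.\tag{5.10}$$

By (2.2), at most $CM_n$ squares of level $n$ get split in these steps. There are only $4^n$ squares of that level. Hence

$$N(\varepsilon)\le\#\mathcal T_0+3\sum_n\min\{4^n,CM_n\}\le C\varepsilon^{-1/\beta}\,(1+k(\varepsilon))^{1/(2+2\beta)}.$$

Combine this with (5.9) and $W\le(k+1)N$. As $\beta\to1$, the three exponents tend to $2/3$, $7/6$ and $11/6$. It remains to take $\beta$ close to $1$ and $m_1=m_0(\beta)$.

If $\dim Q<\infty$, the bound $\xi_K\le c_K$ gives (5.10) without the factor $k(\varepsilon)^{1/2}$. Then $N(\varepsilon)\le C\varepsilon^{-1/\beta}$. $\square$

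The loss in the number of cells can be removed, up to $\varepsilon^{-\delta}$, by changing the marking rule. The following rule is proper, so its work remains subject to Theorem 3.1.

**Proposition 5.3.** *Let $\delta>0$ and $m\ge m_1(\delta)$. Suppose each $\mathcal M_k$ maximizes $\eta(\mathcal M)^2/\#\mathcal M$ over the nonempty sets $\mathcal M\subset\mathcal T_k$. Then $N(\varepsilon)\le C\varepsilon^{-1-\delta}$ for $0<\varepsilon\le1$, for every problem (1.1), (1.2).*

**Proof.** We may assume that $\varepsilon$ is small and that $\beta$ was chosen with $1/\beta<1+\delta$. Let $n$ be minimal with $C_04^{-\beta n}\le\alpha\varepsilon/2$, and consider steps $k<k(\varepsilon)$. By (5.7), the coarse cells carry at least $\alpha\|e_k\|/2$. Comparing $\mathcal M_k$ with this set gives

$$\xi(\mathcal M_k)\ge\tfrac\alpha2\,2^{-n}\|e_k\|(\#\mathcal M_k)^{1/2}.$$

Comparing it with $\mathcal M_k\setminus\{K\}$ gives $\xi_K\ge\xi(\mathcal M_k)/(2\#\mathcal M_k)$ for every marked $K$. This is trivial if only one cell is marked.

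The steps in which at least half of the marked cells are coarse mark at most $2\cdot4^n$ cells in total. In the other steps, $y_k\ge\xi(\mathcal M_k)/4$. For a finite set of these steps put $H^2=\sum_k\|e_k\|^2\#\mathcal M_k$. Then (5.8) yields

$$\tfrac\alpha8\,2^{-n}H\le C_04^{-\beta n}(1+H).$$

Since $\beta>1/2$, we get $H\le C2^n\varepsilon$. As $\|e_k\|>\varepsilon$, at most $C4^n$ cells are marked altogether.

Each marked cell has $\xi_K\ge c\,\varepsilon4^{-n}$, so its level is at most $Cn$ by (5.7). By (2.2), $N(\varepsilon)\le Cn4^n\le C\varepsilon^{-1-\delta}$. $\square$

## 6. CONCLUSIONS

The representation of [1] bounds the control error with only two weights, but its indicators see only the direction of the present error. We have shown that, even with exact weights, every proper marking rule can then require more work than uniform refinement, by a power of the tolerance. Bulk marking can also require more cells by such a power. Its exponents $2/3$, $7/6$ and $11/6$ are sharp in the limit of mild grading.

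The examples use specially constructed control operators, and that of Theorem 4.1 depends on the bulk parameter. We do not know whether a loss occurs when $B$ is the identity, or whether the upper bounds hold for $m=1$.
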